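# ADAPTIVE SECOND-ORDER STOCHASTIC OPTIMIZATION: COUNTEREXAMPLES AND A SHORT PROOF OF A CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The manuscript *Adaptive Second-Order Stochastic Optimization* claims an explicit linear rate for an adaptive stochastic Newton method, SN-GAG, and for its quasi-Newton variant, SQN-GAG. Its main theorem is false, so it has no proof at full strength. All four of its theorems fail for $F(x)=x^2/2$. On a second quadratic example, SN-GAG is unstable for every positive learning rate. We then prove linear convergence of the unchanged SN-GAG method, with its original learning rate, under one added hypothesis: the constant $\epsilon$ in the adaptive denominator is large enough. The rate differs from the claimed one, which we recover under further restrictions. The proof is a single weighted summation of the descent inequality. It covers the strongly convex (SC) and Polyak–Łojasiewicz (PŁ) cases together.

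## 1 INTRODUCTION

Consider the finite-sum problem

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

The manuscript of Anonymous (n.d.), called ASO below, proposes SN-GAG for this problem. The method multiplies a variance-reduced gradient by an inverse subsampled Hessian, adds momentum, and rescales each coordinate as Adam does.

Theorem 1 of ASO concerns an $L$-smooth, $\mu$-strongly convex objective under Assumptions 1(a), 1(c) and 2 below. Let $\alpha_1,\beta_1$ be the momentum parameters, and let $\tilde x^S$ be the iterate after $S$ epochs of length $K$. The theorem asserts that if

$$\eta=\frac1{2L(1-\alpha_1\beta_1)},\qquad \rho=\frac{2L(1-\alpha_1\beta_1)}{\mu K}<1,\tag{2}$$

then

$$\mathbb E\|\nabla F(\tilde x^S)\|^2\le\rho^S\|\nabla F(\tilde x^0)\|^2.\tag{3}$$

Theorems 2–4 of ASO make the same assertion for the PŁ case and for SQN-GAG.

There are two obstacles to (3). Dividing by the size of the gradient can keep the steps bounded, however distant the minimizer is. Moreover, the product of a positive diagonal matrix and an inverse Hessian need not give a descent direction. The argument in ASO breaks between its inequalities (49) and (50), where nonnegative terms are removed from an upper bound. Before its inequality (54), it also equates a last-iterate quantity with an epoch average.

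### 1.1 RELATED WORK

**Variance Reduction and Preconditioning.** The gradient estimator is that of SVRG (Johnson & Zhang, 2013). Reddi et al. (2016) obtained complexity of order $(n+\kappa n^{2/3})\log(1/\zeta)$ for SVRG under the PŁ condition, where $\kappa$ is the condition number and $\zeta$ is the accuracy. Li & Li (2022) give a last-iterate analysis, whose balance between batch size and epoch length we follow. The closest linear convergence results we know are those of Sadiev et al. (2022). They treat a single diagonal preconditioner, without momentum in the search direction.

**Adaptive Methods and Momentum.** The scaling and momentum in SN-GAG have the form of QHAdam (Ma & Yarats, 2019). Reddi et al. (2018) and Wang & Klabjan (2022) give divergence examples for Adam. The latter also prove sublinear rates for a variance-reduced Adam. Conditions relating $\epsilon$ to a gradient bound appear in Zaheer et al. (2018). Our second counterexample uses the classical fact that a product of three positive definite matrices can have negative trace; see Ballantine (1968) on such products.

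**Proof Techniques.** We combine descent with the PŁ inequality as in Karimi et al. (2016). Bounding stale-gradient errors by past steps follows Gürbüzbalaban et al. (2017) and Zhu et al. (2026). Exponentially weighted sequence norms come from small-gain arguments, such as that of Nedić et al. (2017). These techniques are not new. Our contribution is the counterexamples and the application of these techniques to SN-GAG.

### 1.2 MAIN CONTRIBUTIONS

1. We disprove all four theorems of ASO (Theorems 1 and 5), and show that reducing the learning rate does not repair SN-GAG (Theorem 2).
2. We prove that SN-GAG converges linearly for every sequence of batches once $\epsilon$ is large enough (Theorem 3). No bound on the gradients along the run is assumed.
3. We give PŁ guarantees in expectation and with high probability (Theorem 4), sufficient conditions for the original inequality (3) (Corollary 1), and a complexity bound (Corollary 2).

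All positive results follow from one deterministic inequality, Lemma 1. Its proof needs no auxiliary iterates, no Lyapunov function beyond $F$, and no independence between the gradient, the Hessian and the denominator.

## 2 PRELIMINARIES

### 2.1 BASIC NOTATIONS

The symbol $\|\cdot\|$ denotes the Euclidean norm or its operator norm. Squares and square roots of vectors act coordinatewise. For a batch $\mathcal B\subseteq\{1,\dots,n\}$, let $F_{\mathcal B}=|\mathcal B|^{-1}\sum_{i\in\mathcal B}f_i$.

We number iterations consecutively across epochs. Thus $\tilde x^s=x_{sK}$, and the snapshot at time $t$ is $x_{\tau(t)}$, where $\tau(t)=K\lfloor t/K\rfloor$. With $x_*$ a minimizer of $F$, put

$$\Delta_t=F(x_t)-F(x_*),\qquad g_t=\nabla F(x_t),\qquad \kappa=L/\mu,\qquad a=1-\alpha_1\beta_1.$$

### 2.2 ADAPTIVE GRADIENT METHODS

Fix $\alpha_1,\alpha_2\in[0,1]$, $\beta_1,\beta_2\in(0,1)$ and $\eta,\epsilon>0$. Given directions $p_t$ and batch gradients $\hat g_t$, the general adaptive gradient (GAG) update starts from $G_{-1}=U_{-1}=0$ and sets

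$$\begin{aligned}
G_t&=\beta_1G_{t-1}+(1-\beta_1)p_t,\\
U_t&=\beta_2U_{t-1}+(1-\beta_2)\hat g_t^2,\qquad u_t=\alpha_2U_t+(1-\alpha_2)\hat g_t^2,\\
x_{t+1}&=x_t-\eta D_t^{-1}\big(\alpha_1G_t+(1-\alpha_1)p_t\big).
\end{aligned}\tag{4}$$

ASO uses $D_t=\operatorname{diag}(\sqrt{u_t+\epsilon})$ in its Algorithm 1 and $D_t=\operatorname{diag}(\sqrt{u_t}+\epsilon)$ elsewhere. We cover both conventions, writing $\epsilon_0=\sqrt\epsilon$ for the first and $\epsilon_0=\epsilon$ for the second. If $\|\hat g_j\|_\infty\le\Gamma$ for all $j\le t$, then every coordinate of $u_t$ lies in $[0,\Gamma^2]$, so

$$\epsilon_0I\preceq D_t\preceq(\epsilon_0+\Gamma)I.\tag{5}$$

Unrolling the momentum gives

$$\alpha_1G_t+(1-\alpha_1)p_t=\sum_{k=0}^tw_kp_{t-k},\qquad w_0=a,\quad w_k=\alpha_1(1-\beta_1)\beta_1^k\ \ (k\ge1).\tag{6}$$

Every partial sum $\sum_{k=0}^tw_k$ lies in $[a,1]$.

### 2.3 ASSUMPTIONS

Throughout, the $f_i$ are twice continuously differentiable and $F$ attains its minimum. Assumptions 1–3 are those of ASO.

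**Assumption 1.**

- (a) The gradient $\nabla F$ is $L$-Lipschitz.
- (b) For all $x$, $\ 2\mu(F(x)-F(x_*))\le\|\nabla F(x)\|^2$, where $0<\mu\le L$. The PŁ constant of ASO is $\delta=1/(2\mu)$.
- (c) At each iterate, $\mathbb E_i\|\nabla f_i(x_t)\|^2\le\gamma^2$ and $\mathbb E_{\mathcal B}\|\nabla F_{\mathcal B}(x_t)-g_t\|^2\le\sigma^2/B$, where $|\mathcal B|=B$.

**Assumption 2.** There are $\lambda,\Lambda>0$ such that $\lambda I\prec\nabla^2F_{\mathcal C}(x)\prec\Lambda I$ for all $x$ and all batches $\mathcal C$ of size $B_H$.

**Assumption 3.** The function $F$ is $\mu$-strongly convex.

Assumption 2 implies Assumption 3 with $\mu=\lambda$, and Assumption 3 implies Assumption 1(b). Assumptions 1(a,b) give the standard inequalities

$$2\mu\Delta_t\le\|g_t\|^2\le2L\Delta_t.\tag{7}$$

The probabilistic results also use the following condition.

**Assumption 4.** For all $x,y$, $\ \frac1n\sum_i\|\nabla(f_i-F)(x)-\nabla(f_i-F)(y)\|^2\le\ell_1^2\|x-y\|^2$.

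When $B_H<n$, Assumption 2 implies Assumption 4 with $\ell_1=B_H(\Lambda-\lambda)$. Indeed, comparing two batches that differ in one index gives $\|\nabla^2f_i-\nabla^2f_j\|\le B_H(\Lambda-\lambda)$.

## 3 STOCHASTIC NEWTON METHODS WITH ADAPTIVE SCALING

Subsection 3.1 recalls the algorithm. Subsection 3.2 states the counterexamples and the corrected guarantees.

### 3.1 SN-GAG

**Algorithm 1 (SN-GAG, from ASO).** Given $x_0$, do the following for $t=0,\dots,SK-1$.

1. Draw fresh, independent, uniform batches $\mathcal B_t$ and $\mathcal C_t$ of sizes $B$ and $B_H$.
2. Set $v_t=\nabla F_{\mathcal B_t}(x_t)-\nabla F_{\mathcal B_t}(x_{\tau(t)})+\nabla F(x_{\tau(t)})$.
3. Set $H_t=(\nabla^2F_{\mathcal C_t}(x_t))^{-1}$.
4. Apply (4) with $p_t=H_tv_t$ and $\hat g_t=\nabla F_{\mathcal B_t}(x_t)$.

**Remark 1.** ASO initializes $G$ and $U$ only once, so we carry them across epochs. Its pseudocode evaluates the Hessian at an iterate that has not yet been computed, which we read as the current iterate. The evaluation point does not affect any proof below.

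### 3.2 CONVERGENCE ANALYSIS FOR SN-GAG

The positive results use only one property of the symmetric matrices $H_t$:

$$mI\preceq H_t\preceq MI,\qquad 0<m\le M.\tag{8}$$

Assumption 2 gives this with $m=1/\Lambda$ and $M=1/\lambda$. Define

$$\chi=\frac Mm,\qquad\theta=\frac a{2\chi},\qquad h=\frac{\eta M}{\epsilon_0},\qquad q=1-\theta\mu h.$$

For constants $\Gamma$ and $\ell$ specified in each theorem, the parameter condition is

$$\epsilon_0\ge2\chi\Gamma,\qquad q>0,\qquad 32h\left(\frac L{1-\beta_1}+\ell Kq^{-K/2}\right)\le\theta.\tag{9}$$

#### 3.2.1 THE SC CASE

**Theorem 1.** *Let $d=1$ and $f_i(x)=x^2/2$ for all $i$. Assumptions 1(a,b), 2 and 3 hold with $L=\mu=1$, $\lambda=1/2$ and $\Lambda=2$. Start SN-GAG at $x_0=R>0$.*

*(i) Fix any values of the algorithm's parameters, and let $c=\sqrt{1-\alpha_2\beta_2}$. If $R\ge4\eta KS/c$, then the run satisfies Assumption 1(c) with $\gamma=R$ and any $\sigma>0$, and*

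$$\frac{|\nabla F(\tilde x^S)|^2}{|\nabla F(\tilde x^0)|^2}\ge\left(1-\frac{2\eta KS}{cR}\right)^2.$$

*Hence, for every $\rho\in(0,1)$ and $S\ge1$, inequality (3) fails once $R$ is large enough.*

*(ii) Take $\alpha_1=0$, $\eta=1/2$, $K\ge3$ and $\epsilon_0=4K$. Then (2) holds with $\rho\le2/3$, and Assumption 1(c) holds for all time with $\gamma=R$. The ratio above is at least $(3/4)^S$ for every $S$. Hence no constant prefactor repairs (3).*

*Proof.* See Appendix A.1. □

This disproves Theorems 1 and 2 of ASO. For a numerical instance, take the values $\alpha_1=\alpha_2=\beta_1=\beta_2=0.9$ and $\epsilon=1$ from its experiments, with $K=S=1$, $x_0=10$ and $\eta$ as in (2). Its Algorithm 1 gives $x_1=10-5/\sqrt{20}$. The ratio exceeds $0.78$, whereas $\rho=0.38$.

The next example shows that tuning $\eta$ and starting near the solution do not suffice.

**Theorem 2.** *There are two strongly convex quadratics on $\mathbb R^2$ with the following property. Run SN-GAG with $B=B_H=1$, $\epsilon=1$ and $\alpha_1=\alpha_2=0$. For every $\eta>0$, $K\ge1$ and $C>0$, there are an $S$ and starting points arbitrarily close to $x_*$ for which*

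$$\mathbb E\|\nabla F(\tilde x^S)\|^2>C\|\nabla F(\tilde x^0)\|^2.$$

*These runs of $S$ epochs satisfy Assumptions 1–3 with $\gamma=\sigma=7$.*

*Proof.* See Appendix A.2. □

A lower bound on $\epsilon$ removes this instability and gives the corrected main theorem.

**Theorem 3.** *Let Assumptions 1(a), 2 and 3 hold. On the compact convex set $X=\{x:F(x)\le F(x_0)\}$, define*

$$\Gamma=\max_{x\in X,\,|\mathcal B|=B}\|\nabla F_{\mathcal B}(x)\|_\infty,\qquad \ell=\max_{x\in X,\,|\mathcal B|=B}\|\nabla^2F_{\mathcal B}(x)-\nabla^2F(x)\|.$$

*If (9) holds, then for every sequence of batches and all $t,S$,*

$$\Delta_t\le q^t\Delta_0,\qquad \|\nabla F(\tilde x^S)\|^2\le\kappa q^{KS}\|\nabla F(\tilde x^0)\|^2.\tag{10}$$

*For any fixed values of the other parameters, including the learning rate in (2), condition (9) holds for all sufficiently large $\epsilon$.*

*Proof.* See Appendix A.3. □

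The first inequality in (9) cannot be omitted. The other two hold for small $\eta$, while Theorem 2 rules out (10) for every $\eta$. We do not claim that the threshold $2\chi\Gamma$ is sharp.

#### 3.2.2 THE PŁ CASE

Random sampling lets us replace the worst-case constant $\ell$ by one that decreases like $B^{-1/2}$. The next theorem does not assume convexity, and it applies to the SC case as well.

**Theorem 4.** *Let Assumptions 1(a,b) and 4 hold, together with (8). Suppose that (9) holds for some $\Gamma$ and some $\ell\ge\ell_1/\sqrt B$.*

*(i) If $\|\nabla F_{\mathcal B_t}(x_t)\|_\infty\le\Gamma$ almost surely along the run, then both bounds in (10) hold in expectation.*

*(ii) Let $p\in(0,1)$. Suppose instead that $\|\nabla F_{\mathcal B}(x)\|_\infty\le\Gamma$ whenever $|\mathcal B|=B$ and $F(x)-F(x_*)\le\Delta_0/p$. Then, with probability at least $1-p$, we have $\Delta_t\le q^t\Delta_0/p$ for all $t$ simultaneously.*

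*Proof.* See Appendix A.4. □

Assumption 1(c), read as a bound at each realized iterate, gives the hypothesis of (i) with $\Gamma=\gamma\sqrt{n/B}$. Part (ii) needs no gradient bound along the trajectory.

The original rate can be recovered with long epochs, large batches and a tuned $\epsilon$.

**Corollary 1.** *Take $\eta$ and $\rho<1$ as in (2), and put $\omega=\log(K/(2a))>0$. In Theorem 3 or Theorem 4(i), replace (9) by*

$$\epsilon_0=\frac m{4\kappa(1-e^{-\omega/K})},\qquad \frac K\omega\ge\kappa\max\left\{\frac{8\chi\Gamma}m,\frac{64}{\theta^2(1-\beta_1)}\right\},\qquad \ell\le\frac{\theta^2\mu}{64\omega}\sqrt{\frac{2a}K}.$$

*Then (3) holds for every $S$.*

These conditions are restrictive but consistent. For example, $B=n$ gives $\ell=0$ in Theorem 3, and then every sufficiently large $K$ qualifies.

**Corollary 2.** *In the setting of Theorem 4(i), enlarge $L$ if necessary so that $L\ge\ell_1$. Choose*

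$$K=\lfloor\min\{n^{1/3},\kappa\}\rfloor,\qquad B=K^2,\qquad \epsilon_0\ge2\chi\Gamma,\qquad \eta=\frac{\theta(1-\beta_1)\epsilon_0}{96LM}.$$

*Then (9) holds with $\ell=L/K$. For $0<\zeta\le1/2$, the method reaches $\mathbb E\Delta_t\le\zeta\Delta_0$ within*

$$O\left(\frac{n+\kappa(n^{2/3}+B_H)}{\theta^2(1-\beta_1)}\log\frac1\zeta\right)$$

*component gradient and Hessian evaluations.*

*Proof of both corollaries.* See Appendix A.5. □

For fixed $\theta$, $\beta_1$ and $B_H$, this has the order of the SVRG bound in subsection 1.1. It is weaker than the complexity that ASO deduces from (3).

## 4 STOCHASTIC QUASI-NEWTON METHODS WITH ADAPTIVE SCALING

### 4.1 SQN-GAG

SQN-GAG replaces step 3 of Algorithm 1 by the BFGS recursion. Starting from $H_0=I$, it updates

$$H^+=\left(I-\frac{sy^T}{s^Ty}\right)H\left(I-\frac{ys^T}{s^Ty}\right)+\frac{ss^T}{s^Ty},$$

where $s$ is the latest step and $y$ is the corresponding difference of batch gradients.

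### 4.2 CONVERGENCE ANALYSIS FOR SQN-GAG

**Theorem 5.** *Theorem 1 also holds for SQN-GAG, so Theorems 3 and 4 of ASO are false. If the BFGS matrices satisfy (8), then Theorems 3 and 4 above and both corollaries hold for SQN-GAG.*

*Proof.* In the examples of Theorem 1 we have $y=s\ne0$ at each step. Hence $H_t=1$, and the two algorithms coincide. The proofs of the positive results use no property of $H_t$ other than (8). □

**Remark 2.** ASO asserts (8) for BFGS in its Lemma 1, by citation. We neither use nor prove that lemma, so the positive half of Theorem 5 is conditional on (8).

## 5 CONCLUSION

The rates stated in ASO fail under its hypotheses, and SN-GAG can be unstable for every learning rate. Linear convergence holds once $\epsilon$ is large enough to make the steps small and the diagonal scaling close to a multiple of the identity. In that regime, one weighted sum controls both the momentum error and the variance-reduction error. The sharp threshold for $\epsilon$ is not determined here.

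## A PROOFS FOR SN-GAG

We first prove the inequality behind all the positive results. Write

$$d_t=x_{t+1}-x_t,\qquad \xi_t=v_t-g_t,\qquad y_t=x_t-x_{\tau(t)},\qquad Z_t=\|\xi_t\|^2-\ell^2\|y_t\|^2.$$

By the definition of $v_t$,

$$\xi_t=\nabla(F_{\mathcal B_t}-F)(x_t)-\nabla(F_{\mathcal B_t}-F)(x_{\tau(t)}).\tag{11}$$

**Lemma 1.** *Let Assumptions 1(a,b), (8) and (9) hold. Fix any sequence of batches and any $T$ such that $\|\hat g_t\|_\infty\le\Gamma$ for all $t<T$. Then*

$$q^{-T}\Delta_T\le\Delta_0+\frac{16h}{\theta q}\sum_{t<T}q^{-t}Z_t.\tag{12}$$

*Proof.* **One step.** Let $t<T$ and $W_t=\epsilon_0D_t^{-1}$. By (5) and (9), we have $\|W_t\|\le1$ and $\|I-W_t\|\le\Gamma/\epsilon_0\le1/(2\chi)$. By (8), each matrix $Q=W_tH_j/M$ therefore satisfies

$$\|Q\|\le1,\qquad \langle z,Qz\rangle\ge\left(\frac1\chi-\frac1{2\chi}\right)\|z\|^2=\frac{\|z\|^2}{2\chi}\quad\text{for all }z.$$

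By (6), $d_t=-h\sum_{k=0}^tw_k(W_tH_{t-k}/M)v_{t-k}$. Put $e_t=\sum_{k=0}^tw_k\|v_{t-k}-g_t\|$. Since the weights sum to a number in $[a,1]$,

$$\langle g_t,d_t\rangle\le-h\theta\|g_t\|^2+h\|g_t\|e_t,\qquad \|d_t\|\le h(\|g_t\|+e_t).$$

Smoothness now gives

$$\Delta_{t+1}\le\Delta_t-h\theta\|g_t\|^2+h\|g_t\|e_t+\tfrac L2\|d_t\|^2.$$

Split $h\theta\|g_t\|^2$ into a half and two quarters. The PŁ inequality, Young's inequality and $\|d_t\|^2\le2h^2(\|g_t\|^2+e_t^2)$ give, respectively,

$$\begin{aligned}
\tfrac{h\theta}2\|g_t\|^2&\ge(1-q)\Delta_t,\\
\tfrac{h\theta}4\|g_t\|^2&\ge h\|g_t\|e_t-\tfrac h\theta e_t^2,\\
\tfrac{h\theta}4\|g_t\|^2&\ge\tfrac\theta{8h}\|d_t\|^2-\tfrac{h\theta}4e_t^2.
\end{aligned}$$

We have $\theta\le1/2$, and (9) implies $L/2\le\theta/(16h)$. Hence

$$\Delta_{t+1}-q\Delta_t\le\frac{2h}\theta\left(e_t^2-\frac{\theta^2}{32h^2}\|d_t\|^2\right).\tag{13}$$

**Errors in terms of past steps.** Extend $d_t$ and $\xi_t$ by zero for $t<0$. The triangle inequality and smoothness give

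$$e_t\le\sum_{k\ge0}w_k\Big(\|\xi_{t-k}\|+L\sum_{i=1}^k\|d_{t-i}\|\Big),\qquad \|y_t\|\le\sum_{i=1}^{K-1}\|d_{t-i}\|.\tag{14}$$

For a sequence $z$, define $[z]=(\sum_{t=0}^{T-1}q^{-t}\|z_t\|^2)^{1/2}$. Delaying a sequence by $k$ steps multiplies this norm by at most $r^k$, where $r=q^{-1/2}$.

Condition (9) and $\mu\le L$ imply $q\ge(1+\beta_1)/2$. Thus $\beta_1r\le\beta_1/q\le2\beta_1/(1+\beta_1)\le(1+\beta_1)/2$, and

$$\sum_kw_kr^k=1-\alpha_1+\frac{\alpha_1(1-\beta_1)}{1-\beta_1r}\le2,\qquad \sum_kkw_kr^k=\frac{\alpha_1(1-\beta_1)\beta_1r}{(1-\beta_1r)^2}\le\frac4{1-\beta_1}.$$

Applying the triangle inequality for $[\,\cdot\,]$ to (14) yields

$$[e]\le2[\xi]+\frac{4L}{1-\beta_1}[d],\qquad [y]\le Kq^{-K/2}[d].\tag{15}$$

**Summation.** Squaring the last inequality in (9) and using (15), we get

$$\frac{\theta^2}{32h^2}[d]^2\ge\frac{32L^2}{(1-\beta_1)^2}[d]^2+8\ell^2[y]^2\ge[e]^2-8[\xi]^2+8\ell^2[y]^2.$$

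Multiply (13) by $q^{-t}$ and sum over $t<T$. The left side telescopes to $q(q^{-T}\Delta_T-\Delta_0)$. By the last display, the right side is at most $(16h/\theta)([\xi]^2-\ell^2[y]^2)$. This is (12). □

### A.1 PROOF OF THEOREM 1

Here $H_t=1$ and $v_t=\hat g_t=x_t$, so the run is deterministic.

(i) Suppose that $x_0,\dots,x_t\in[R/2,R]$. The numerator (6) then lies in $(0,R]$. Also $u_t\ge c^2x_t^2$, so $D_t\ge cR/2$. Therefore $0<x_t-x_{t+1}\le2\eta/c$. By induction,

$$R\ge x_t\ge R-2\eta t/c\ge R/2\qquad(0\le t\le KS).$$

This gives both Assumption 1(c) and the bound on the ratio.

(ii) Now $x_{t+1}=(1-1/(2D_t))x_t$ with $D_t\ge4K$. Thus $0<x_t\le R$ for all $t$. Each epoch multiplies $x_t^2$ by at least $(1-1/(8K))^{2K}\ge3/4$, whereas $\rho=2/K\le2/3$. □

### A.2 PROOF OF THEOREM 2

Let $f_i(x)=\frac12x^TA_ix+b_i^Tx$ for $i=1,2$, where

$$P=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad A_1=P^2,\qquad A_2=P\begin{pmatrix}1&0\\0&9\end{pmatrix}P,\qquad b_1=-b_2=\begin{pmatrix}0\\6\end{pmatrix}.$$

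Both Hessians are positive definite, so Assumptions 1(a,b), 2 and 3 hold, and $x_*=0$. Put $A=(A_1+A_2)/2$ and $\bar H=(A_1^{-1}+A_2^{-1})/2$. Then

$$\bar HA=P^{-1}\begin{pmatrix}1&0\\0&25/9\end{pmatrix}P=\frac19\begin{pmatrix}-7&-32\\16&41\end{pmatrix}.$$

At $x=0$, either batch gives the denominator $D=\operatorname{diag}(1,c')$. Here $c'=\sqrt{37}$ or $c'=7$, according to the convention for $\epsilon$. In both cases $c'>6$, so

$$\operatorname{tr}(D^{-1}\bar HA)=\tfrac19(-7+41/c')<0.$$

For every $\eta>0$, the matrix $J=I-\eta D^{-1}\bar HA$ thus has trace greater than $2$, and hence spectral radius greater than $1$. Choose $S$ and $z_0\ne0$ such that $\|AJ^{KS}z_0\|^2>C\|Az_0\|^2$.

Start at $x_0=\nu z_0$ and let $\nu\downarrow0$. Fix the gradient indices $i_t$ and the Hessian indices $j_t$. Induction on $t$ shows that $x_t/\nu\to z_t$ and $D_t\to D$, where

$$z_{t+1}=z_t-\eta D^{-1}A_{j_t}^{-1}\big(A_{i_t}(z_t-z_{\tau(t)})+Az_{\tau(t)}\big).$$

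The indices $i_t,j_t$ are independent of each other and of the past, so $\mathbb Ez_{t+1}=J\,\mathbb Ez_t$. There are only finitely many index sequences of length $KS$, so the limit commutes with expectation. Jensen's inequality gives

$$\lim_{\nu\downarrow0}\frac{\mathbb E\|\nabla F(x_{KS})\|^2}{\|\nabla F(x_0)\|^2}=\frac{\mathbb E\|Az_{KS}\|^2}{\|Az_0\|^2}\ge\frac{\|AJ^{KS}z_0\|^2}{\|Az_0\|^2}>C.$$

Finally, all iterates of these runs tend to $0$ with $\nu$. Since $\|\nabla f_i(0)\|=6$ and $\nabla F(0)=0$, Assumption 1(c) holds with $\gamma=\sigma=7$ for small $\nu$. □

### A.3 PROOF OF THEOREM 3

Suppose that $x_t\in X$ for all $t<T$. For these $t$ we have $\|\hat g_t\|_\infty\le\Gamma$. By (11) and the convexity of $X$, we also have $Z_t\le0$. Lemma 1 gives $\Delta_T\le q^T\Delta_0$, and in particular $x_T\in X$. Induction proves the first bound in (10), and (7) gives the second.

The constants $\Gamma$, $\ell$, $\chi$ and $\theta$ do not depend on $\epsilon$. As $\epsilon\to\infty$, we have $h\to0$ and $q\to1$, so (9) eventually holds. □

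### A.4 PROOF OF THEOREM 4

Let $\mathbb E_t$ denote expectation conditional on the batches drawn before step $t$. By (11), $\xi_t$ is the mean of a uniform sample of $B$ vectors from a population with mean zero. Its second moment is at most $1/B$ times that of the population. Assumption 4 therefore gives $\mathbb E_t\|\xi_t\|^2\le\ell_1^2\|y_t\|^2/B$, so $\mathbb E_tZ_t\le0$.

(i) Take expectations in (12), and then apply (7).

(ii) Let $N$ be the first $t$ with $\Delta_t>q^t\Delta_0/p$, or $\infty$ if there is none. The gradient bound holds for $t<N$, so Lemma 1 applies on each path with $T\wedge N$ in place of $T$. The event $\{t<N\}$ is determined before step $t$. Hence $\mathbb E[\mathbf 1_{\{t<N\}}Z_t]\le0$, and

$$\mathbb E\big[q^{-(T\wedge N)}\Delta_{T\wedge N}\big]\le\Delta_0.$$

Markov's inequality gives $\mathbb P(N\le T)\le p$. Now let $T\to\infty$. □

### A.5 PROOFS OF THE COROLLARIES

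**Corollary 1.** The choices of $\eta$ and $\epsilon_0$ give $\theta\mu h=1-e^{-\omega/K}\le\omega/K$, so $q^K=2a/K$. The remaining hypotheses imply

$$\epsilon_0\ge\frac{mK}{4\kappa\omega}\ge2\chi\Gamma,\qquad \frac{32hL}{1-\beta_1}\le\frac{32\kappa\omega}{\theta(1-\beta_1)K}\le\frac\theta2,\qquad 32h\ell Kq^{-K/2}\le\frac{32\omega\ell}{\theta\mu}\sqrt{\frac K{2a}}\le\frac\theta2.$$

Thus (9) holds. For $S\ge1$, the factor in (10) satisfies $\kappa q^{KS}\le(\kappa q^K)^S=\rho^S$. □

**Corollary 2.** Here $h=\theta(1-\beta_1)/(96L)$ and $\ell=L/K\ge\ell_1/\sqrt B$. Since $K\le\kappa$, we have $q^K\ge1-\theta\mu hK\ge1/4$. The left side of the last inequality in (9) is therefore at most $96hL/(1-\beta_1)=\theta$.

By Theorem 4(i), it suffices to run $\lceil\log(1/\zeta)/(\theta\mu hK)\rceil$ epochs. Each costs $n+K(2K^2+B_H)$ evaluations. The stated bound follows from $\kappa n/K\le2(n+\kappa n^{2/3})$ and $K^2\le n^{2/3}$. □
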